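# One Sum per Node: A Short Convergence Proof for Reference-Based Sparse Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference-based Sparse Sampling (RBSS) plans in continuous Partially Observable Markov Decision Processes (POMDPs) by averaging over sampled actions. The main theorem of Liang et al. (2026) says that all of its $\mathcal Q$-value estimates are accurate with high probability. This paper gives a short, self-contained proof with the same constants. A large sampling error at a node forces a single sum with negative drift to be nonnegative, so one elementary tail bound handles both kinds of backup at every depth. No concentration theorem for self-normalized estimators is needed. The printed statement has to be made precise in three places, and counterexamples show that it is false otherwise.

## 1 Introduction

A robot that cannot observe its state must plan over beliefs, and in continuous domains it can only do so by sampling. Reference-based planners sample the actions too. They penalize deviation from a reference policy, which turns the maximum in the Bellman equation into an expectation. Liang et al. (2026) support their planner ROP-RAS3 by analyzing an idealized version, RBSS. Their Theorem 3 gives an error bound that involves the number of sampled actions and is independent of the size of the action space.

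Their proof has several layers. It starts from a concentration theorem for self-normalized (SN) importance sampling and treats the two kinds of leaf estimate separately. It then imports a multi-term error decomposition from Lim et al. (2020) for the inner nodes, applying the SN theorem four times per level.

We replace these layers with one argument. Every backup is an increasing function of a ratio of two sums. To test whether the ratio crosses a threshold, we clear the denominator and test the sign of one sum. The terms of that sum are independent once we condition on the few particles that produced the node's history. A Chernoff bound and a union bound then finish the proof.

**Remark.** The printed theorem is false under some readings, so we fix three points.

1. Actions are drawn from the *unweighted* particles, since they are importance weighted afterwards.
2. The assumed divergence bound for "any" target and sampling distribution includes the optimal and reference policies. Liang et al. invoke it only for state sequences.
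3. That bound holds pointwise, and not merely almost everywhere.

Appendix A.2 shows that dropping any one of these makes the statement false. Theorem 2 also gives a valid bound when the second is dropped.

## 2 Background and Related Work

### 2.1 POMDP Background

A POMDP has standard Borel state, action and observation spaces $\mathcal S,\mathcal A,\mathcal O$, an initial density $b_0$, a transition density $\mathcal T(s'\mid s,a)$, an observation density $\mathcal Z(o\mid s',a)$, a reward $R(s,a)$ and a discount $\gamma\in(0,1)$.

Fix a history $h=(a_0,o_1,\dots,a_{d-1},o_d)$ of depth $d$. The *prior* of a state sequence $s_{0:d}$ is its law when $s_0\sim b_0$ and the actions of $h$ are executed open loop. The sequence is *feasible* if its prior density is positive. Its likelihood, the evidence of $h$, and its importance weight are

$$
L=\prod_{t=1}^{d}\mathcal Z(o_t\mid s_t,a_{t-1}),\qquad p(h)=\mathbb E_{\rm prior}[L],\qquad W=\frac{L}{p(h)}.
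$$

We take $p(h)$ to be finite and set $0/0=0$. When $p(h)>0$, Bayes' rule describes the belief $b_h$ by

$$
\mathbb E_{\rm prior}[W\,u(s_d)]=\int u\,\mathrm d b_h\quad\text{for all bounded Borel }u. \tag{1}
$$

### 2.2 Convergence of Sampling-Based Planners

Kearns et al. (2002) analyzed sparse sampling by comparing each node with a sampled backup of exact values and then propagating errors up the tree. We keep this outline. Lim et al. (2020, 2023) carried it over to likelihood-weighted particles, using (1) and an SN bound that builds on Metelli et al. (2018). Their analyses and that of Liang et al. (2026) are the closest to ours.

For continuous actions, Lim et al. (2021) use Voronoi optimization. Meunier et al. (2025) bound the mean-square error of nested log-mean-exp estimates in fully observed problems.

Our tools are classical. Clearing the denominator of a random ratio goes back at least to Fieller (1932). Lemma 1 is a Bernstein-type moment calculation (see Boucheron et al. 2013). Freezing selected particle trajectories is familiar from conditional sequential Monte Carlo (Andrieu et al. 2010). The proof below does not rely on any result from these papers.

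## 3 Reference-Based POMDPs

Let $\eta>0$ be the temperature and $\pi^{\rm fo}:\mathcal S\to\mathcal A$ a Borel policy for the fully observed problem. The reference policy $\bar\pi(\cdot\mid b)$ is the law of $\pi^{\rm fo}(s)$ for $s\sim b$. With horizon $D$, the optimal values are given by $\mathcal V^*=0$ at depth $D$ and, at smaller depths,

$$
\begin{aligned}
\mathcal Q^*(h,a)&=\mathbb E\big[R(s,a)+\gamma\mathcal V^*(hao)\big],\\
e^{\eta\mathcal V^*(h)}&=\mathbb E\big[e^{\eta\mathcal Q^*(h,\pi^{\rm fo}(s))}\big].
\end{aligned}\tag{2}
$$

Here $s\sim b_h$, and $o$ is generated from $(s,a)$. We write $h$ in place of $b_h$, and set both values to $0$ if $p(h)=0$.

The optimal policy $\pi^*$ has density $e^{\eta(\mathcal Q^*-\mathcal V^*)}$ with respect to $\bar\pi$. At the action proposed by $s_d$, this density is

$$
\rho=\exp\big\{\eta\big[\mathcal Q^*(h,\pi^{\rm fo}(s_d))-\mathcal V^*(h)\big]\big\}.
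$$

## 4 Algorithm

### 4.1 Reference-based Sparse Sampling

RBSS grows a tree of alternating belief and action nodes. Each node holds $C_{\mathcal S}$ weighted particles $(s_j,\omega_j)$. The root particles are independent draws from $b_0$ with equal weights.

**Estimate-$\mathcal V$.** A belief node $h$ of depth $D$ returns $0$. At smaller depths, it draws $C_{\mathcal A}$ particle indices $J_k$ independently and uniformly. It sets $a_k=\pi^{\rm fo}(s_{J_k})$ and $\nu_k=\omega_{J_k}$, passes its particles to an action node for each $k$, and returns

$$
\hat{\mathcal V}(h)=\frac1\eta\log\frac{\sum_k\nu_k\,e^{\eta\hat{\mathcal Q}(h,a_k)}}{\sum_k\nu_k}. \tag{3}
$$

**Estimate-$\mathcal Q$.** An action node $(h,a)$ simulates $(s'_j,o_j)$ from $(s_j,a)$, independently for each $j$. Its $i$-th child has history $hao_i$ and particles $\big(s'_j,\ \omega_j\mathcal Z(o_i\mid s'_j,a)\big)_j$. It returns

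$$
\hat{\mathcal Q}(h,a)=\frac{\sum_j\omega_j\big[R(s_j,a)+\gamma\hat{\mathcal V}(hao_j)\big]}{\sum_j\omega_j}. \tag{4}
$$

A backup whose weights all vanish returns $0$.

Liang et al. write $\nu_k$ as the total weight of the particles that propose $a_k$. In their continuous setting the reference policy has a density. Distinct particles therefore propose distinct actions almost surely, and the two definitions agree.

### 4.2 Convergence Analysis

We use the assumptions of Liang et al., read as in the Remark.

- **(A1)** The horizon $D$ is finite, the model can be simulated, and $\mathcal Z$ can be evaluated.
- **(A2)** $R$ is Borel with values in $[0,1]$. All values and estimates therefore lie in $[0,\mathcal V_{\max}]$, where $\mathcal V_{\max}=1/(1-\gamma)$.
- **(A3)** The density ratios $W$ and $\rho$ are at most $d_\infty^{\max}$, for all histories of depth less than $D$ and all feasible state sequences.

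Write $C=\min\{C_{\mathcal A},C_{\mathcal S}\}$.

**Theorem 1** [Accuracy of RBSS; Liang et al. 2026, Theorem 3]. *Assume (A1)–(A3). Let $\epsilon>0$, and suppose that*

$$
\lambda=\frac{\epsilon(1-\gamma)^2}{5},\qquad
t_{\max}=\frac{\lambda}{3\mathcal V_{\max}d_\infty^{\max}}-\frac1{\sqrt C}>0,
$$

$$
\delta=\frac{\lambda}{\mathcal V_{\max}D(1-\gamma)^2}\ \ge\ 3C_{\mathcal A}(3C_{\mathcal A}C_{\mathcal S})^D e^{-Ct_{\max}^2}.
$$

*Then, with probability at least $1-\delta$, every action node of the tree satisfies*

$$
\big|\mathcal Q^*(h,a)-\hat{\mathcal Q}(h,a)\big|\le\frac{2\lambda}{1-\gamma}. \tag{5}
$$

The proof gives more. Define

$$
K=\sup\,W\max\{1,\rho\},
$$

with the supremum over the same histories and sequences as in (A3). We have $K\ge1$ because $W=1$ at the root.

**Theorem 2** [General bound]. *Assume (A1), (A2) and $K<\infty$. For every $\lambda>0$ and all $C_{\mathcal A},C_{\mathcal S}\ge1$, the probability that (5) fails at some action node is at most*

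$$
2(3C_{\mathcal A}C_{\mathcal S})^D\exp\Big(-\frac{C\lambda^2}{9K\mathcal V_{\max}^2}\Big). \tag{6}
$$

Theorem 1 follows from the case $K\le(d_\infty^{\max})^2$. If only $W$ is assumed to be at most $d_\infty^{\max}$, Theorem 2 still applies, with $K\le d_\infty^{\max}e^{\eta\mathcal V_{\max}}$.

Both theorems are proved in Appendix A.1. The main step is the choice of the variables (9). The sign of their sum detects an error larger than $\lambda$, and their size is at most $K$ at every temperature.

## 5 Summary

The accuracy of RBSS follows from Bayes' rule, one tail bound, and the fact that backups do not amplify errors. The argument also accounts for the dependence between the particles and the history they generate, and it shows that the temperature enters the bound only through $\mathrm d\pi^*/\mathrm d\bar\pi$. Like the original theorem, it concerns RBSS and the reference-based values. It makes no claim about ROP-RAS3 itself.

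## A Appendix

### A.1 Theoretical Analysis

**Notation.** Put $m=C_{\mathcal A}$, $n=C_{\mathcal S}$, $M=\mathcal V_{\max}$, $\theta=\lambda/M$ and $\beta=\theta^2/(9K)$. If $\lambda\ge1/2$, the right side of (5) is at least $M$ and there is nothing to prove. So assume $\lambda<1/2$, which gives $\theta\le1/2$ and $\beta\le1/36$.

**Lemma 1** [Tail bound]. *Let $Y_1,\dots,Y_n$ be independent with $|Y_j|\le K$. Suppose that all but at most $2D$ of them satisfy $\mathbb EY_j=-\theta$ and $\mathbb E|Y_j|\le2$. Let $\bar Y$ be either their average or the average of $m$ independent uniform draws from them. Then*

$$
\mathbb P(\bar Y\ge0)\le e^{D/3-C\beta}.
$$

*Proof.* Let $\psi(z)=e^z-1$. For independent bounded variables $\zeta_1,\dots,\zeta_N$ with $N\ge C$, Jensen's inequality and $x\le e^{x-1}$ give

$$
\mathbb E\exp\Big(\frac CN\sum_i\zeta_i\Big)\le\prod_i\big(\mathbb Ee^{\zeta_i}\big)^{C/N}\le\exp\Big(\frac CN\sum_i\mathbb E\psi(\zeta_i)\Big). \tag{7}
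$$

Set $\xi_j=2\theta Y_j/(9K)$, so that $|\xi_j|\le1/9$, and rescale $\bar Y$ to $\bar\xi$ in the same way. With $g=\psi\circ\psi$,

$$
\mathbb P(\bar Y\ge0)\le\mathbb Ee^{C\bar\xi}\le\mathbb E\exp\Big(\frac Cn\sum_j\psi(\xi_j)\Big)\le\exp\Big(\frac Cn\sum_j\mathbb Eg(\xi_j)\Big).
$$

For the full average, the middle step is $z\le\psi(z)$. For the $m$ draws, it is (7) conditional on the $Y_j$. The last step is (7) again.

The power series of $g$ begins with $z$ and has nonnegative coefficients. Also $g(1/9)<1/8$, because $e^{1/9}-1<0.1176<\log(9/8)$. Hence, for $|z|\le1/9$,

$$
g(z)\le z+(9z)^2\big(\tfrac18-\tfrac19\big)=z+\tfrac98z^2.
$$

An index that satisfies the moment conditions has $\mathbb EY_j^2\le2K$. Thus $\mathbb E\xi_j=-2\beta$ and $\mathbb E\xi_j^2\le\frac89\beta$, so $\mathbb Eg(\xi_j)\le-\beta$. Any other index has $g(\xi_j)\le\frac18\le\frac16-\beta$. The exponent is therefore at most $\frac Cn\big(\frac D3-n\beta\big)\le\frac D3-C\beta$. ∎

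At a node of depth less than $D$, let $v$ be the exact value, $\mathcal V^*(h)$ or $\mathcal Q^*(h,a)$. Let $\tilde v$ be the output of its backup, (3) or (4), when the children's estimates are replaced by their exact values.

**Lemma 2** [One backup]. *At each fixed position in the tree of depth $d<D$,*

$$
\mathbb P(|\tilde v-v|>\lambda)\le2e^{D/3-C\beta}.
$$

*Proof.* **Conditioning.** Let $U_j$ consist of the initial state of particle $j$ and the random seeds used to simulate it along the path to the node, including at the node itself. The $U_j$ are independent of each other and of all the uniform indices.

Call a particle *used* if it supplied an action or an observation on the path. At most $2d+1\le2D$ particles are used. Condition on the indices that selected the path's actions, and on $U_j$ for every used $j$. This fixes $h$, and also $a$ at an action node. The used particles are now deterministic. The others are independent, and their state sequences follow the prior of $h$. All expectations below are conditional.

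If $p(h)=0$, then $K<\infty$ forces all weights to vanish, and $\tilde v=v=0$. Otherwise, $\omega_j$ is proportional to the importance weight $W_j$ of particle $j$.

**Reduction to one sum.** Define $X_j\in[0,M]$ and an increasing function $f$ as follows.

| Node | $X_j$ | $f(x)$ | Sums run over |
|---|---|---|---|
| action | $R(s_j,a)+\gamma\mathcal V^*(hao_j)$ | $x$ | $j=1,\dots,n$ |
| belief | $\mathcal Q^*(h,\pi^{\rm fo}(s_j))$ | $e^{\eta x}$ | $j=J_1,\dots,J_m$ |

In both cases $\sum W_jf(X_j)=f(\tilde v)\sum W_j$. By (1) and (2), every unused particle satisfies

$$
\mathbb EW_j=1,\qquad\mathbb E[W_jf(X_j)]=f(v). \tag{8}
$$

For each threshold $c\in\{v-\lambda,v+\lambda\}\cap[0,M]$, put

$$
Y_j=\theta\,W_j\,\frac{f(X_j)-f(c)}{f(c)-f(v)}. \tag{9}
$$

If $|\tilde v-v|>\lambda$, one of these thresholds lies between $v$ and $\tilde v$. For that threshold,

$$
\sum Y_j=\theta\,\frac{f(\tilde v)-f(c)}{f(c)-f(v)}\sum W_j\ge0.
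$$

It therefore suffices to check the hypotheses of Lemma 1 for each $c$.

**Moments.** By (8), $\mathbb EY_j=-\theta$ for unused $j$. At an action node,

$$
|Y_j|=W_j|X_j-c|/M\le W_j.
$$

At a belief node, write $|e^{\eta x}-e^{\eta y}|=e^{\eta\max\{x,y\}}\phi(|x-y|)$, where $\phi(t)=1-e^{-\eta t}$. The function $\phi$ is increasing and concave with $\phi(0)=0$, so $\theta\phi(|X_j-c|)\le\theta\phi(M)\le\phi(\lambda)$. Since $\rho_j=e^{\eta(X_j-v)}$, this gives

$$
|Y_j|\le W_j\,e^{\eta(\max\{X_j,c\}-\max\{v,c\})}\le W_j\max\{1,\rho_j\}.
$$

Sampled state sequences are almost surely feasible, so at either kind of node $|Y_j|\le K$ for every $j$. For unused $j$, (8) gives $\mathbb E|Y_j|\le1$ at an action node and $\mathbb E|Y_j|\le\mathbb EW_j+\mathbb E[W_j\rho_j]=2$ at a belief node. Apply Lemma 1 to the at most two thresholds, and average over the conditioning. ∎

*Proof of Theorem 2.* There are at most $2D(mn)^D$ nodes of depth less than $D$. By Lemma 2, all of them satisfy $|\tilde v-v|\le\lambda$ outside an event of probability at most

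$$
4De^{D/3}(mn)^De^{-C\beta}\le2(3mn)^De^{-C\beta}.
$$

Here we used $D\le2^{D-1}$ and $e^{1/3}\le3/2$. The right side is (6).

Work outside that event. A backup with positive total weight is monotone in its inputs and commutes with adding a constant to all of them. Its output therefore moves by at most the largest change in an input. This also holds when all weights vanish.

Let $\alpha_d$ be the largest $\mathcal Q$-error at depth $d$. The $\mathcal V$-errors at depth $d$ are then at most $\lambda+\alpha_d$, and so

$$
\alpha_{D-1}\le\lambda,\qquad\alpha_d\le\lambda+\gamma(\lambda+\alpha_{d+1}).
$$

Backward induction gives $\alpha_d\le2\lambda/(1-\gamma)$ for every $d$. ∎

*Proof of Theorem 1.* By (A3), $K\le(d_\infty^{\max})^2$. Hence $\sqrt\beta\ge\lambda/(3Md_\infty^{\max})>t_{\max}>0$, and (6) is at most $3m(3mn)^De^{-Ct_{\max}^2}\le\delta$. ∎

### A.2 Counterexamples to Other Readings

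These examples justify the Remark in Section 1 and play no part in the proof.

Take $\mathcal A=\mathcal O=[0,1]$, $b_0$ uniform on $[0,1]$, $D=2$, $\gamma=1/2$, $\epsilon=1/10$ and $m=n=C$. Then $\lambda=\delta=0.005$. For fixed $d_\infty^{\max}$, the numerical conditions of Theorem 1 hold for all large $C$. The theorem then promises errors of at most $0.02$ with probability at least $0.995$. In the first two examples, $\mathcal S=[0,1]$, all transitions are uniform, and $\pi^{\rm fo}(s)=s$.

**Drawing actions by weight and weighting them again.** Let $\eta=1$ and $R(s,a)=\mathbb I(a\le1/2)$. Let $\mathcal Z=3/2$ when $o$ and $s'$ lie in the same half of $[0,1]$, and $\mathcal Z=1/2$ otherwise. Then (A3) holds with $d_\infty^{\max}=e$.

The posterior mass of the left half is $3/4$ or $1/4$, with equal probability. With $F(q)=\log(1+(e-1)q)$, the discounted continuation value at the root is $\frac14[F(\frac34)+F(\frac14)]$. If the $J_k$ are drawn in proportion to the weights, (3) counts each likelihood twice and turns odds of $3:1$ into $9:1$. By the law of large numbers, the estimated continuation value tends in probability to $\frac14[F(\frac9{10})+F(\frac1{10})]$. The gap is about $0.023$, which exceeds $0.02$.

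**Bounding $W$ but not $\rho$.** Let $\mathcal Z\equiv1$, so that $W\equiv1$, and fix a large $C$. Put $q=1/(2C)$, $R(s,a)=\mathbb I(a\le q)$ and $\eta=2\log(1/q)$. At depth one, $\mathcal V^*\ge\eta^{-1}\log(qe^\eta)=1/2$.

With probability at least $1/2$, none of the $C$ states simulated under the first root action lies in $[0,q]$. All children of that action node then return $0$, and its error is at least $1/4$.

**Bounding $W$ only almost everywhere.** Let $\mathcal S=[0,2]$, $\pi^{\rm fo}(s)=s\bmod1$ and $R(s,a)=\mathbb I(s>1)$. The next state is uniform on $[0,1]$ unless $a=s$, in which case it is uniform on $(1,2]$. The observation is uniform on $[0,1]$ if $s'\le1$, and uniform on $[0,1/C]$ otherwise.

For each fixed action, the event $a=s$ has prior probability zero. Hence $\mathcal Q^*\equiv0$, $\rho\equiv1$, and $W=1$ almost surely under every prior. However, the particle that proposes a root action has $a=s$. In the child created by its observation, it has reward $1$ and $C$ times the weight of each other particle. Every $\mathcal Q$-estimate there equals $C/(2C-1)>1/2$.
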